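# On the least dimension of the essential components of the copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** An essential component of the copositive cone is a family of extreme matrices which does not lie in the closure of another such family. These components are known explicitly up to order 6. In this work we ask how small an essential component of exceptional extreme matrices can be in order $n$. We show that the least dimension grows linearly: it is at least $2n-O(\sqrt n)$, and at most $4n-6$ for $n\ge19$. The upper bound comes from an explicit trigonometric family. We also show that no exceptional extreme matrix of any order is rigid, i.e., isolated among the extreme matrices up to diagonal scaling.

## 1 Introduction

The copositive cone $\mathcal{COP}^n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is nonnegative on $\mathbb R^n_+$. Its role in optimization is surveyed in [6]. Of particular interest are its *exceptional* extreme matrices, those which are not a sum of a positive semi-definite and a nonnegative matrix. They exist for $n\ge5$ [8] and have been classified for $n=5$ [9] and $n=6$ [1].

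The extreme matrices fall into finitely many algebraic families, called components [11]. Hildebrand and Afonin [12] observed that only the *essential* ones, which do not lie in the closure of another, are needed to test an inclusion of $\mathcal{COP}^n$ in a closed convex set. Their list has a conspicuous feature. The 22 main components of order 6 have dimensions from 6 to 14, but the five essential ones have dimensions $12,12,13,13,14$. Likewise, in order 5 the 5-dimensional orbit of the Horn matrix is absorbed by a component of dimension 10.

Components consisting of finitely many scaling orbits occur in every order, for instance those of the extreme matrices with entries $-1,0,1$ [13]. One may therefore ask whether small components are always absorbed by large ones. Can an exceptional extreme matrix be rigid? Must an essential component have a number of parameters comparable to $n^2$?

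Earlier work concerns large families or particular matrices. Hildebrand [10] constructed families of extreme matrices of codimension $2n$, and of codimension $n$ for odd $n$. Kostyukova and Tchemisova [14] used the latter to find small maximal faces of the completely positive cone. Deformations of certain extreme matrices associated with graphs are computed in [15]. We are not aware of any earlier non-trivial lower bound, or subquadratic upper bound, on the least dimension $\delta(n)$ of an essential component.

In this paper we answer both questions in the negative. Section 2 describes the cone near an essential component. In Section 3 we show that rigid exceptional extreme matrices do not exist (Theorem 3.3) and that $\delta(n)\ge2n-O(\sqrt n)$ (Theorem 3.6). In Section 4 we construct essential components which give $\delta(n)\le4n-6$ for $n\ge19$ (Theorem 4.4). This determines the order of growth of $\delta(n)$. The exact constant is left open.

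### 1.1 Notations and preliminaries

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $N=n(n+1)/2$ its dimension. We write $A_I$ for a principal submatrix, $e_i$ for the unit vectors, and $E_{ik}=e_ie_k^T+e_ke_i^T$. The space $\mathbb R^I$ is regarded as a coordinate subspace of $\mathbb R^n$.

A *zero* of a copositive matrix $A$ is a non-zero vector $u\ge0$ with $u^TAu=0$. If $I$ is its support, then $Au\ge0$, $A_I\succeq0$ and $A_Iu_I=0$. We call $I$ a *zero support*. The kernel of $A_I$ then contains a positive vector and is hence spanned by zeros. Let $q(A)$ be the dimension of the space of quadratic forms which vanish on all zeros of $A$.

We use the following known results.

- A non-exceptional extreme matrix has rank one or is a multiple of some $E_{ik}$ [8].
- Repeating a row and the corresponding column of an extreme matrix with positive diagonal and order at least 3 yields an extreme matrix [2].
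- Let $\psi_k>0$, $k\in\mathbb Z/5$, have sum less than $\pi$. The matrix $T(\psi)$ with unit diagonal, $T_{k,k+1}=-\cos\psi_k$ and $T_{k,k+2}=\cos(\psi_k+\psi_{k+1})$ is exceptional and extreme. Up to multiples it has five zeros $u$. Their supports are the sets $\{k-1,k,k+1\}$, and $T(\psi)u$ is positive outside the support of $u$ [9].

The set $\mathcal X^n$ of exceptional extreme matrices is semi-algebraic, and it is open in the set of all extreme matrices. Since a component may have parts of different dimension, we refine the components to a stratification [3, Chapter 9]. Thus $\mathcal X^n$ is cut into finitely many connected semi-algebraic manifolds, and the closure of each in $\mathcal X^n$ is a union of strata. We arrange that the zero supports, the ranks of all principal submatrices, and $q(A)$ are constant on every stratum.

**Definition 1.1.** A stratum is *essential* if it is not contained in the closure of another stratum. For $n\ge5$, let $\delta(n)$ be the least dimension of an essential stratum.

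The essential strata are exactly those which are open in $\mathcal X^n$. Hence $\delta(n)$ is the minimum of the local dimension of $\mathcal X^n$ over all its points, and does not depend on the stratification. By [9, 12] we have $\delta(5)=10$ and $\delta(6)=12$.

## 2 The copositive cone near an essential stratum

In this section we show that zeros of nearby copositive matrices are realized within an essential stratum, and we derive restrictions on its zero supports.

Call an index set $I$ *critical* for a copositive matrix $A$ if $A_I$ is positive semi-definite and has a non-zero nonnegative kernel vector. This is a closed condition on $A$. The next lemma rests on a classical property of minimal non-copositive submatrices, cf. [4].

**Lemma 2.1.** *Let $A$ be copositive. A matrix $X$ close enough to $A$ is copositive if and only if $X_I$ is copositive for every critical set $I$ of $A$.*

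*Proof.* Let $X^k\to A$, and let $I$ be a minimal index set for which $X^k_I$ is not copositive, the same for all $k$. It suffices to show that $I$ is critical. By minimality of $I$, the negative minimum of $X^k_I$ over the nonnegative unit vectors is attained at a positive vector. As a local minimizer of the Rayleigh quotient, this vector is an eigenvector for the least eigenvalue. In the limit $A_I$ has a nonnegative eigenvector for its least eigenvalue, which is at most zero. By copositivity it is zero. ∎

Part (b) of the next statement also follows from [5].

**Corollary 2.2.** *Let $A$ be copositive.*

*(a) Every copositive matrix close to $A_I$ is the principal submatrix on $I$ of a copositive matrix close to $A$.*

*(b) If $A$ is extreme and all its critical sets are zero supports, then every copositive matrix $C$ which vanishes on the zeros of $A$ is a multiple of $A$.*

*Proof.* (a) Increase all entries of $A$ outside $I\times I$ by a small $\eta>0$. All critical sets of the new matrix lie in $I$, and Lemma 2.1 applies.

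(b) For every critical set $I$ we have $C_I\succeq0$ and $\ker A_I\subset\ker C_I$. By Lemma 2.1 the matrix $A-tC$ is copositive for small $t>0$. ∎

**Until the end of Section 3, $S$ is an essential stratum of dimension $d$, and $A\in S$.**

The diagonal of $A$ is positive. Indeed, if a diagonal entry vanishes, then its row is nonnegative and hence zero by extremality. Replacing the zero rows and columns by small multiples of a non-zero row and column, we approximate $A$ by extreme matrices with positive diagonal. These have other zero supports, contradicting the openness of $S$.

**Lemma 2.3.** *If $X$ is copositive and close enough to $A_I$, then there exists $A'\in S$ such that every zero of $X$ is a zero of $A'_I$.*

*Proof.* By Corollary 2.2(a) we may take $I=\{1,\dots,n\}$. Let $X^k\to A$ be copositive, normalized to lie in a compact base of the cone which contains $A$. Write $X^k$ as a convex combination of $N$ extreme points of the base. Along a subsequence the weights and the points converge. Since $A$ is extreme, a point with positive limiting weight tends to $A$, and hence eventually lies in $S$. It vanishes on all zeros of $X^k$. ∎

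For a zero support $J$ put $W_J(A)=\ker A_J\subset\mathbb R^J$. Let $X\in\mathcal{COP}^n$ be close to $A$, and let $A'$ be given by the lemma. Then

$$W_J(A')=\ker X_J\quad\text{whenever } X_J\succeq0\text{ and }\operatorname{rank}X_J=\operatorname{rank}A_J. \tag{1}$$

Indeed, $\ker X_J$ contains a positive vector and is therefore spanned by zeros of $A'$, and both kernels have the same dimension.

We call a maximal zero support $J$ a *block*, and $\operatorname{rank}A_J$ its *rank*. Part (c) below is a local form of the duality in [16, Theorems 3.3 and 3.7].

**Lemma 2.4.**

*(a) Every critical set $I$ of $A$ is a zero support. If $A_I$ has rank $r$, then all its principal submatrices of order at most $r$ are positive definite.*

*(b) Any two indices lie in a common block.*

*(c) $q(A)\le d$.*

*Proof.* (a) There are linear maps $g$ of $\mathbb R^I$, arbitrarily close to the identity, such that $g^{-1}\ker A_I$ contains a positive vector and no non-zero vector with at most $r$ non-zero entries. Apply Lemma 2.3 to $X=g^TA_Ig$. Then $A'_I\succeq0$, and comparing ranks we get $\ker A'_I=g^{-1}\ker A_I$. So the assertion holds for $A'$. It concerns only zero supports and ranks, and hence holds for $A$.

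(b) If $i,k$ lie in no common block, then $A\pm tE_{ik}$ are copositive for small $t$, by (a) and Lemma 2.1. This contradicts extremality.

(c) The completely positive matrices orthogonal to $A$ form a face $F(A)$ of the dual cone, of dimension $N-q(A)$. Let $M$ be in its relative interior. By (a) and Corollary 2.2(b), the only copositive matrices orthogonal to $M$ are the multiples of $A$.

Every boundary point $M'$ of the dual cone is orthogonal to an extreme copositive matrix $A'$ with $\|A'\|=\|A\|$. By compactness $A'\to A$ as $M'\to M$. Hence a neighbourhood of $M$ in the boundary is covered by the faces $F(A')$ with $A'\in S$ and $\|A'\|=\|A\|$. Counting dimensions gives $N-1\le(d-1)+(N-q(A))$. ∎

Blocks of rank one need a separate treatment. Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the zero supports of cardinality two.

**Lemma 2.5.**

*(a) Two indices in a block of rank one have distance at most two in $G$. Two indices with a common neighbour lie in no common block of rank at least two.*

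*(b) The graph $G$ is bipartite, contains no $K_{2,3}$, and has at most $2n$ edges.*

*(c) At most four indices lie in no block of rank at least two.*

*Proof.* Scale $A$ to unit diagonal. Its entries lie in $[-1,1]$ by Lemma 2.4(b), and the edges of $G$ correspond to the entries $-1$.

(a) On a block of rank one, $A$ equals $ss^T$ for a vector $s$ with entries $\pm1$ of both signs. This gives the first claim. If $c$ is adjacent to $y$ and $y'$, then $A(e_c+e_y)\ge0$ gives $A_{yy'}=1$. The second claim now follows from Lemma 2.4(a). We also see that $G$ has no triangle.

(b) Suppose five indices $I$ carry a 5-cycle or a $K_{2,3}$. Up to a permutation, $A_I$ is then the limit of $T(\psi)$ as $\psi\to0$ or $\psi\to(\pi,0,0,0,0)$, respectively. By Lemma 2.3 and Corollary 2.2(b), some $A'\in S$ has $A'_I$ equal to a positive multiple of some $T(\psi)$. But $T(\psi)$ has no zero support of cardinality two, a contradiction.

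Suppose next that $I=\mathbb Z/\ell$ carries a cycle of length $\ell\ge6$. Let $X^0$ arise from $A_I$ by adding a small $\eta>0$ to the entries at cyclic distance at least three. A zero of $X^0$ avoids these entries, so every critical set $I'$ of $X^0$ contains an edge $\{c,c+1\}$. Since $X^0_{I'}\succeq0$, we have $X^0_{cp}+X^0_{c+1,p}=0$ for all $p\in I'$. This sum is at least $\eta$ unless $p\in\{c-1,c,c+1,c+2\}$. Applying this to every edge of the cycle in $I'$, we see that $I'$ lies within three consecutive vertices.

Now replace the entries at cyclic distance one by $-\cos\theta$, and those at cyclic distance two by $\cos2\theta$. For small $\theta>0$ the result is copositive by Lemma 2.1, and it has the zeros $e_{c-1}+2\cos\theta\,e_c+e_{c+1}$. Some $A'\in S$ shares these zeros. With $h_c=(A'_{cc})^{1/2}$, the form $A'$ equals $(h_{c-1}x_{c-1}-h_cx_c+h_{c+1}x_{c+1})^2$ on three consecutive vertices. Hence $h_{c-1}+h_{c+1}=2h_c\cos\theta$ for all $c$, and summation over $c$ gives a contradiction.

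Thus every cycle of $G$ has length four, and $G$ is bipartite. A graph without cycles of length at least five has at most $2(n-1)$ edges [7].

(c) If $y$ lies only in blocks of rank one, then all indices are within distance two of $y$. So $G$ is connected and $y$ is adjacent to the whole opposite colour class. If one class contains three such indices, then the other class is a single vertex by (b). In that case $G$ is a star and $A$ has rank one, so $A$ is not exceptional. ∎

## 3 Lower bounds on the dimension

In this section we bound $d$ from below by counting independent motions of the kernels $W_J$.

For a family $\mathcal B$ of blocks, let $\mu(\mathcal B)$ be the dimension of the image of $S$ under the semi-algebraic map $A\mapsto(W_J(A))_{J\in\mathcal B}$. This map is constant on rays, so $\mu(\mathcal B)\le d-1$. Suppose that for every $A\in S$, the matrices in $S$ with the same kernels on $\mathcal B$ as $A$ realize a $k$-dimensional family of kernels on a further block $J_0$. Then the theorem on the dimension of fibres gives

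$$\mu(\mathcal B\cup\{J_0\})\ge\mu(\mathcal B)+k. \tag{2}$$

We associate the following data with an index $j$.

- $\mathcal B_j$ is the family of blocks of rank at least two which contain $j$.
- $V_j$ is the union of the sets $J\setminus\{j\}$, $J\in\mathcal B_j$.
- The *branches at $j$* are the connected components of the hypergraph formed by these sets, and $\kappa_j$ is their number. Every branch has at least two elements.
- $L_j$ is the sum of the $W_J(A)$ over all blocks containing $j$, and $\tau_j=n-1-\dim L_j$.

The form $(Ax)_j$ vanishes on $L_j$, so $e_j\notin L_j$ and $\tau_j\ge0$. By Lemma 2.4(a), a block of rank one which contains $j$ is disjoint from $V_j$.

**Lemma 3.1.** *Let $\mathcal B\supset\mathcal B_j$ be a family of blocks containing $j$, and let $L=\sum_{J\in\mathcal B}W_J(A)$. Then $\mu(\mathcal B)\ge|V_j|-\kappa_j+\dim L$.*

*Proof.* The matrices $g=D+e_jw^T$, with $D$ positive diagonal, $D_{jj}=1$ and $w_j=0$, form a group of dimension $2(n-1)$. This group preserves $\mathbb R^J$ for every $J\in\mathcal B$. If $w\ge0$, then $g^TAg$ is copositive. If in addition $g$ is close to the identity, then by (1) the tuple $(g^{-1}W_J(A))_{J\in\mathcal B}$ is realized in $S$. Hence $\mu(\mathcal B)$ is at least the dimension of the orbit of $(W_J(A))_{J\in\mathcal B}$.

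Let $\Xi=\operatorname{diag}(a)+e_jw^T$, with $a_j=w_j=0$, belong to the Lie algebra of the stabilizer. Take $J\in\mathcal B_j$ of rank $r$ and $y,y'\in J\setminus\{j\}$. Choose $I\subset J$ with $r+1$ elements, among them $j,y,y'$. By Lemma 2.4(a), $W_J\cap\mathbb R^I$ is spanned by one vector $u$, whose entries on $I$ are all non-zero. Thus $\Xi u$ is a multiple of $u$, and $a_y=a_{y'}$. So $a$ is constant on every branch.

If $a=0$, then $w\perp L$, because $e_j\notin W_J$. The stabilizer therefore has dimension at most $(n-1-|V_j|+\kappa_j)+(n-1-\dim L)$, which gives the claim. ∎

**Lemma 3.2.** *We have $d\ge n+\tau_j$ for every $j$, and $\sum_j\tau_j\le2d$.*

*Proof.* By Lemma 2.4(c) it suffices to exhibit quadratic forms vanishing on the zeros of $A$. The $n$ forms $x_i(Ax)_i$ have this property, and their diagonals are linearly independent. So do the forms $x_j\,\ell^Tx$ with $\ell\perp L_j+\mathbb Re_j$, which have zero diagonal and form a space of dimension $\tau_j$. This proves the first inequality.

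Let $\mathcal R$ be the space of square matrices $R$ whose $j$-th row is orthogonal to $L_j$ for every $j$. Then $\dim\mathcal R\ge\sum_j\tau_j$, and $x^TRx$ vanishes on all zeros. Choose $\dim\mathcal R$ positions such that every row of $R\in\mathcal R$ is determined by its entries at the chosen positions. Reversing the order of the indices if necessary, we may assume that at most half of these positions lie above the diagonal. A skew-symmetric $R\in\mathcal R$ which vanishes at those vanishes altogether, by induction on the rows. So the map $R\mapsto x^TRx$ has rank at least $\frac12\dim\mathcal R$. ∎

By Lemma 2.5(c) there is an index $j$ with $V_j\ne\emptyset$. Lemma 3.1, applied to all blocks containing $j$, gives $d\ge n-\tau_j+|V_j|-\kappa_j$. Adding $d\ge n+\tau_j$ yields $2d\ge2n+|V_j|-\kappa_j>2n$. A scaling orbit has dimension at most $n$, so we have proved the following.

**Theorem 3.3.** *For every $n\ge5$ we have $\delta(n)>n$. In particular, every exceptional extreme matrix $A$ is a limit of exceptional extreme matrices which are not of the form $DAD$ with $D$ diagonal.*

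Exceptionality is needed here. Let $s=(-1,1,\dots,1)^T$. A copositive matrix near $ss^T$ is the sum of a rank one matrix and a copositive Schur complement. If it is extreme, it is therefore a scaling of $ss^T$.

To obtain the coefficient 2, we must control the numbers $\kappa_j$ and the indices outside $V_j$.

**Lemma 3.4.** *For every $\sigma\ge1$ there are at most $(\sigma+1)d$ pairs $(j,C)$ such that $C$ is a branch at $j$ with $|C|\le\sigma$.*

*Proof.* Let $C$ be a branch at $j$. Choose $J_0\in\mathcal B_j$ inside $C\cup\{j\}$, and $k\in J_0\setminus\{j\}$. For small $t>0$, let $g$ fix all $e_i$ with $i\neq j$ and map $e_j$ to $\lambda(e_j+te_k)$, where $\lambda>0$ is such that $(g^TAg)_{jj}=A_{jj}$. Let $X$ agree with $g^TAg$ at the entries $(j,y)$ and $(y,j)$, $y\in C$, and with $A$ elsewhere.

A block $J$ which contains $j$ and meets $C$ lies in $C\cup\{j\}$, and then $X_J=(g^TAg)_J$ is copositive. For every other block $X_J=A_J$. So $X$ is copositive by Lemmas 2.1 and 2.4(a).

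By (1), there is a matrix in $S$ with kernel $g^{-1}W_{J_0}$ on $J_0$ and with unchanged kernels on all blocks of the second kind. Moreover $g^{-1}W_{J_0}\ne W_{J_0}$. Otherwise $W_{J_0}$ would contain the vector $ge_j-e_j$, which has only two non-zero entries, contrary to Lemma 2.4(a). Letting $t\to0$, we obtain infinitely many kernels on $J_0$, hence a family of dimension at least one.

Now select pairs $(j,C)$ with $|C|\le\sigma$ one after another. After each selection, discard all pairs $(j',C')$ with $j'\in J_0\subset C'\cup\{j'\}$. There are at most $|J_0|\le\sigma+1$ of these, including the selected pair. The motion associated with a later pair fixes the kernels on all earlier blocks $J_0$. By (2) there are fewer than $d$ selections. ∎

**Lemma 3.5.** *For every $j$ we have $d\ge2|V_j|-\kappa_j-\tau_j$. If $c$ is a neighbour of $j$ in $G$, then $2(\deg c-5)$ may be added to the right-hand side.*

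*Proof.* The kernels on the blocks of rank one through $j$ lie in the hyperplane $(Ax)_j=0$ of the coordinate subspace complementary to $V_j$. They thus span at most $n-1-|V_j|$ dimensions. Hence the kernels on $\mathcal B_j$ span at least $|V_j|-\tau_j$ dimensions, and Lemma 3.1 gives $\mu(\mathcal B_j)\ge2|V_j|-\kappa_j-\tau_j$.

By Lemma 2.5(c), at least $\deg c-5$ neighbours $y\ne j$ of $c$ lie in a block $J_y$ of rank at least two. By Lemma 2.5(a), $y$ lies neither in a block of $\mathcal B_j$ nor in another $J_{y'}$.

Consider the group of matrices $g=\mathrm{Id}+pe_y^T$ with $p\in\mathbb R^{J_y}$ and $p_y>-1$. For $p\ge0$ the matrix $g^TAg$ is copositive, and it agrees with $A$ on all blocks not containing $y$. The stabilizer of $W_{J_y}$ is given by $p\in W_{J_y}$, so the orbit of $W_{J_y}$ has dimension $\operatorname{rank}A_{J_y}\ge2$. By (1) and (2), adjoining the blocks $J_y$ one at a time increases $\mu$ by at least two at each step. ∎

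We now choose $j$ by averaging. We may assume $d\le2n$. Then $\sum_j\tau_j\le4n$. At any index at most $\sqrt n$ branches have more than $\sqrt n$ elements, so Lemma 3.4 gives $\sum_j\kappa_j=O(n^{3/2})$.

Call a vertex of $G$ *large* if its degree exceeds $8\sqrt n$. Since $G$ has at most $2n$ edges, there are at most $\sqrt n/2$ large vertices. Since $G$ contains no $K_{2,3}$, at most $n/4$ indices have two or more large neighbours. Let $\nu_j$ be the sum of the degrees of those neighbours of $j$ which are not large. Then $\sum_j\nu_j\le8\sqrt n\cdot4n$.

Consequently some index $j$ has at most one large neighbour $c$ and satisfies $\tau_j+\kappa_j+2\nu_j=O(\sqrt n)$. If there is no such neighbour, read $\deg c$ as zero. By Lemmas 2.4(b) and 2.5(a), all indices outside $V_j$ are within distance two of $j$. Thus $|V_j|\ge n-1-\nu_j-\deg c$, and Lemma 3.5 gives $d\ge2n-12-2\nu_j-\kappa_j-\tau_j$. This proves the next theorem.

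**Theorem 3.6.** *There is an absolute constant $c_0$ such that $\delta(n)\ge2n-c_0\sqrt n$ for all $n\ge5$.*

## 4 Essential strata of linear dimension

In this section we construct an exceptional extreme matrix near which $\mathcal X^n$ has dimension about $4n$.

We replicate one index of a matrix $T(\psi)$ and perturb the copies, so that almost all entries among the copies are determined by the other four rows. The difficulty is to exclude further extreme matrices nearby. We do so by making the linear conditions imposed by the zeros independent.

**The graph.** Let $n=7+3s+7t$ with integers $s,t\ge0$. The index set is $\{1,2,3,4\}\cup Y$, where $|Y|=m=n-4$. We place the elements of $Y$ at points $(\xi_y,\eta_y)$ of the plane and join them to a graph $H$ with the following connected components:

- one edge, joining $y^*=(0,0)$ to $(-1,0)$;
- one isolated vertex $\bar y=(0,0)$;
- $s$ paths, each with a *hub* $(2,0)$ and two leaves $(0,\pm1)$;
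- $t$ graphs on seven vertices, each consisting of a triangle with vertices $(0,0)$, $(3,-2)$, $(-3,2)$, two leaves $(0,-2),(0,-4)$ attached to the *hub* $(3,-2)$, and two leaves $(0,2),(0,4)$ attached to the *hub* $(-3,2)$.

All components except the first are then translated by distinct positive integer multiples of $(0,20)$. As a result,
$$\chi_{yy'}=(\eta_y-\eta_{y'})^2-(\xi_y-\xi_{y'})^2$$
is negative on the edges of $H$ and positive on all other pairs of distinct vertices. Moreover $\eta_y>\xi_y$ for $y\ne y^*$.

The maximal cliques of $H$ are $\{\bar y\}$, the $k=1+2s+4t$ pendant edges, and the $t$ triangles. Call an unordered pair $y,y'$ *flat* if it is not an edge. Pairs with $y=y'$ are included.

**The matrix.** Put $\phi=\pi/6$, $f(\theta)=(\cos\theta,\sin\theta)$ and $v_i=(-1)^if(i\phi)$. Let $\varepsilon>0$ be small. Choose $z_y\in\mathbb R^2$, with $z_{\bar y}=0$ and $\|z_y\|=\varepsilon^2$ otherwise, such that the $z_y$ sum to zero on every maximal clique. Put
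$$\rho_y=\sqrt{1-\|z_y\|^2},\qquad w_y=f(\varepsilon\xi_y),\qquad w'_y=-\rho_yf(5\phi+\varepsilon\eta_y).$$
As the only exception we set $w_{y^*}=f(\alpha)$, where $\alpha=O(\varepsilon^4)$ solves $\cos(\phi+\alpha)=\rho_{y^*}\cos\phi$.

Define $A\in\mathcal S^n$ as follows. On $\{1,2,3,4\}$ let $A_{il}=\langle v_i,v_l\rangle$, except that $A_{14}=\langle v_1,v_{-1}\rangle$. For $y,y'\in Y$ let
$$A_{iy}=\begin{cases}\langle v_i,w_y\rangle,&i=1,2,\\ \langle v_i,w'_y\rangle,&i=3,4,\end{cases}\qquad A_{yy'}=\begin{cases}\langle w_y,w_{y'}\rangle,&y,y'\text{ flat},\\ \langle w'_y,w'_{y'}\rangle+\langle z_y,z_{y'}\rangle,&\text{otherwise}.\end{cases}$$
The choice of $\alpha$ ensures $A_{4y^*}=\langle v_{-1},w_{y^*}\rangle$.

Put $B=\{1,2\}$, $B'=\{3,4\}$, $B''=\{1,4\}$. Let $\mathcal I$ consist of the sets $\{1,2,3\}$, $\{2,3,4\}$, $\{1,4,y^*\}$, and the sets $B'\cup P$ for the maximal cliques $P$ of $H$.

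**Lemma 4.1.** *For small $\varepsilon$ the matrix $A$ is copositive. Its critical sets are the sets $I\in\mathcal I$ and the sets $B\cup P$ with $P\neq\emptyset$ independent in $H$. For $I\in\mathcal I$, the kernel of $A_I$ is spanned by a positive vector.*

*Proof.* As $\varepsilon\to0$, the matrix $A$ tends to the matrix $A^0$ obtained from $T(\phi,\dots,\phi)$ by replicating the index $0$. The critical sets of $A^0$ are $\{1,2,3\}$, $\{2,3,4\}$, and the unions of $B$, $B'$ or $B''$ with a non-empty subset of $Y$. By Lemma 2.1 and closedness of criticality, only these sets need to be examined. On the first two, $A$ agrees with $A^0$.

Let $Q$ be the Schur complement of $A_B$ in $A_{B\cup Y}$. Let $\hat e_y\in e_y+\mathbb R^B$ be the vector with $(A\hat e_y)_B=0$. Its entries on $B$ are positive, because this is so for $A^0$. In the basis $e_1,e_2,(\hat e_y)_{y\in P}$, the form $A_{B\cup P}$ becomes $A_B\oplus Q_P$. Hence $A_{B\cup P}$ is copositive if and only if $Q_P$ is, and $B\cup P$ is critical for $A$ if and only if $P$ is critical for $Q$. The same holds for the Schur complements $Q',Q''$ belonging to $B',B''$.

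We have
$$\langle w_y,w_{y'}\rangle-\langle w'_y,w'_{y'}\rangle=\tfrac12\varepsilon^2\chi_{yy'}+O(\varepsilon^4).$$
Therefore $Q_{yy'}=A_{yy'}-\langle w_y,w_{y'}\rangle$ vanishes on flat pairs and is positive on edges. So $Q$ is copositive, and its critical sets are the non-empty independent sets.

Next, $Q'_{yy'}=A_{yy'}-\langle w'_y,w'_{y'}\rangle$ equals $\langle z_y,z_{y'}\rangle=O(\varepsilon^4)$ on the diagonal and on edges. Elsewhere it is positive and of exact order $\varepsilon^2$. So $Q'$ is the Gram matrix of the $z_y$ plus a nonnegative matrix, and $Q'_P$ is positive semi-definite only for cliques $P$. It is singular exactly for the maximal cliques, with kernel spanned by the all-ones vector.

Finally, $Q''_{yy'}=A_{yy'}-\langle w''_y,w''_{y'}\rangle$, where $w''_y$ is defined by $\langle v_1,w''_y\rangle=A_{1y}$ and $\langle v_{-1},w''_y\rangle=A_{4y}$. Solving these two equations gives
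$$w''_y=\big(1-\tfrac12\varepsilon(\eta_y-\xi_y)\tan\phi+O(\varepsilon^2),\ O(\varepsilon)\big).$$
Since $A_{yy'}=1+O(\varepsilon^2)$, we get
$$Q''_{yy'}=\tfrac12\varepsilon(\eta_y-\xi_y+\eta_{y'}-\xi_{y'})\tan\phi+O(\varepsilon^2).$$
All entries of $Q''$ are thus positive, except for $Q''_{y^*y^*}$, which is zero because $w''_{y^*}=w_{y^*}$. So $Q''$ is copositive and its only critical set is $\{y^*\}$. ∎

Fix a small $\varepsilon$. For $X$ near $A$, define $\hat e_y(X)$ and $Q(X)$ as above. For $I\in\mathcal I$, let $\lambda_I(X)$ be the least eigenvalue of $X_I$. It is simple and has a positive unit eigenvector $u^I(X)$. By Lemmas 2.1 and 4.1, a matrix $X$ near $A$ is copositive if and only if

$$\lambda_I(X)\ge0\ \text{ for all }I\in\mathcal I,\qquad Q(X)_P\text{ is copositive for all independent }P. \tag{3}$$

Following the extremality criterion of [5], we introduce the linear map
$$\Lambda_X(C)=\Big((C_Iu^I)_{I\in\mathcal I},\ \big((C\hat e_y)_B\big)_{y\in Y},\ \big(\hat e_y^TC\hat e_{y'}\big)_{y,y'\text{ flat}}\Big),\qquad C\in\mathcal S^n,$$
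where $u^I=u^I(X)$ and $\hat e_y=\hat e_y(X)$. The number of flat pairs is $p=\binom{m+1}2-k-3t$, so $\Lambda_X$ has $12+4k+5t+2m+p$ components. Since $N=10+4m+\binom{m+1}2$ and $2m-2-3k-2t=1$, this number equals $N-1$.

**Lemma 4.2.** *The kernel of $\Lambda_A$ is spanned by $A$. In particular, $\Lambda_A$ is surjective.*

*Proof.* Clearly $\Lambda_A(A)=0$. Let $\Lambda_A(C)=0$. We first transport a bilinear form along overlapping supports, as is done in [10]. On each of the triples
$$\{4,1,y^*\},\quad\{1,2,y^*\},\quad\{1,2,\bar y\},\quad\{1,2,3\},\quad\{2,3,4\},\quad\{3,4,\bar y\}$$
the matrix $A$ is the Gram matrix of three pairwise independent vectors in $\mathbb R^2$. The corresponding submatrix of $C$ annihilates their linear relation. It is therefore the Gram matrix of the same vectors with respect to some symmetric bilinear form $\Gamma$. Consecutive triples share two indices, represented by the same vectors, so $\Gamma$ is the same for all six.

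The index 4 is represented by both $v_{-1}$ and $v_4$, and the index $\bar y$ by both $w_{\bar y}$ and $w'_{\bar y}$. Hence
$$\Gamma(f(\theta),f(\theta))=\gamma_0+\gamma_1\cos2\theta+\gamma_2\sin2\theta$$
takes equal values at $-\phi$ and $4\phi$, and also at $0$ and $5\phi+\varepsilon\eta_{\bar y}$. This means $\gamma_1\sin\omega=\gamma_2\cos\omega$ for $\omega=3\phi$ and for $\omega=5\phi+\varepsilon\eta_{\bar y}$. So $\gamma_1=\gamma_2=0$.

Subtracting $\gamma_0A$ from $C$, we may assume $\Gamma=0$. Then $C$ vanishes on $\{1,2,3,4\}$, and $C_{3\bar y}=C_{4\bar y}=C_{4y^*}=0$. The last two groups of equations in $\Lambda_A(C)=0$ now give $C_{1y}=C_{2y}=0$ for all $y$, and $C_{yy'}=0$ for flat pairs. It remains to show that the vectors $g_y=(C_{3y},C_{4y})$ and the entries of $C$ on edges vanish.

For a maximal clique $P$, the kernel of $A_{B'\cup P}$ is spanned by $\sum_{y\in P}(e_y+c_y)$. Here the positive vector $c_y\in\mathbb R^{B'}$ is defined by $(c_y)_3v_3+(c_y)_4v_4=-w'_y$. For a pendant edge $\{y,y'\}$ the equations read
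$$g_y+g_{y'}=0,\qquad C_{yy'}+\langle g_y,c_y+c_{y'}\rangle=0,\qquad C_{yy'}+\langle g_{y'},c_y+c_{y'}\rangle=0.$$
They give $C_{yy'}=0$ and $g_y=-g_{y'}\perp c_y+c_{y'}$.

For the edge at $y^*$, the vector $g_{y^*}$ has a zero entry and is orthogonal to a positive vector, so it vanishes. For a hub $h$ with leaves $y,y'$, the vectors $w'_h+w'_y$ and $w'_h+w'_{y'}$ are linearly independent, because $\eta_y\ne\eta_{y'}$. So are $c_h+c_y$ and $c_h+c_{y'}$, and hence $g_h=0$. Thus $g$ vanishes at both ends of every pendant edge.

On a triangle the three vectors $g_y$ sum to zero. Two of them belong to hubs, so all three vanish. The remaining equations say that any two of the three edge entries of $C$ sum to zero, so these vanish too. ∎

Let $\mathcal M$ be the set of matrices $X$ near $A$ with $\lambda_I(X)=0$ for all $I\in\mathcal I$ and $Q(X)_{yy'}=0$ for all flat pairs. The differentials of these $4+k+t+p$ functions at $A$ are $C\mapsto(u^I)^TC_Iu^I$ and $C\mapsto\hat e_y^TC\hat e_{y'}$. They are linearly independent because $\Lambda_A$ is surjective. Hence $\mathcal M$ is a manifold near $A$, of dimension
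$$N-(4+k+t+p)=4m+6+2t=4n-10+2t.$$

**Lemma 4.3.** *A matrix $X$ close enough to $A$ is an extreme copositive matrix if and only if $X\in\mathcal M$.*

*Proof.* For $X$ near $A$ the map $\Lambda_X$ is still surjective. Its kernel is spanned by a matrix $A_X$, which we may choose to tend to $A$ as $X\to A$.

Let $X\in\mathcal M$. By (3) it is copositive. The vectors $u^I$, $\hat e_y$, and $\hat e_y+\hat e_{y'}$ for flat pairs are zeros of $X$. In any decomposition of $X$ into copositive summands, each summand has these zeros and so lies in the one-dimensional kernel of $\Lambda_X$. Hence $X$ is extreme.

Conversely, let $X$ be copositive and near $A$. Since $\Lambda_X(A_X)=0$, the matrices $A_X$ and $2X-A_X$ have the same vectors $u^I$ and $\hat e_y$ as $X$. The values $\lambda_I$ and the flat entries of $Q$ vanish for $A_X$. For $2X-A_X$ they are twice those of $X$. So $A_X\in\mathcal M$, and both matrices are copositive by (3). Their average is $X$. If $X$ is extreme, it is therefore a multiple of $A_X$ and lies in $\mathcal M$. ∎

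The extreme matrix $A$ has positive diagonal and rank greater than one, so it is exceptional. Thus $\mathcal X^n$ coincides with $\mathcal M$ near $A$. Every $n\ge19$ can be written as $7+3s+7t$ with $s\ge0$ and $t\in\{0,1,2\}$. Together with Theorem 3.6, this gives our main result.

**Theorem 4.4.** *For every $n=7+3s+7t$ with integers $s,t\ge0$, there is an essential stratum of exceptional extreme matrices in $\mathcal{COP}^n$ of dimension $4n-10+2t$. Consequently,*
$$2n-c_0\sqrt n\le\delta(n)\le4n-6\qquad\text{for all }n\ge19.$$

## References

[1] A. Afonin, R. Hildebrand, P. J. C. Dickinson. The extreme rays of the $6\times6$ copositive cone. *J. Global Optim.* 79, 2021.

[2] L. D. Baumert. Extreme copositive quadratic forms. *Pacific J. Math.* 19, 1966.

[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[4] R. W. Cottle, G. J. Habetler, C. E. Lemke. On classes of copositive matrices. *Linear Algebra Appl.* 3, 1970.

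[5] P. J. C. Dickinson, R. Hildebrand. Considering copositivity locally. *J. Math. Anal. Appl.* 437, 2016.

[6] M. Dür. Copositive programming – a survey. In *Recent Advances in Optimization and its Applications in Engineering.* Springer, 2010.

[7] P. Erdős, T. Gallai. On maximal paths and circuits of graphs. *Acta Math. Acad. Sci. Hungar.* 10, 1959.

[8] M. Hall, M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.* 59, 1963.

[9] R. Hildebrand. The extreme rays of the $5\times5$ copositive cone. *Linear Algebra Appl.* 437, 2012.

[10] R. Hildebrand. Copositive matrices with circulant zero support set. *Linear Algebra Appl.* 514, 2017.

[11] R. Hildebrand. On the algebraic structure of the copositive cone. *Optim. Lett.* 14, 2020.

[12] R. Hildebrand, A. Afonin. On the structure of the $6\times6$ copositive cone. arXiv:2209.08039.

[13] A. J. Hoffman, F. Pereira. On copositive matrices with $-1,0,1$ entries. *J. Combin. Theory Ser. A* 14, 1973.

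[14] O. I. Kostyukova, T. V. Tchemisova. Refined estimates on the dimensions of maximal faces of completely positive cones. arXiv:2603.09633.

[15] M. Manainen, M. Seliugin, R. Tarasov, R. Hildebrand. Generating extreme copositive matrices near matrices obtained from COP-irreducible graphs. *Linear Algebra Appl.* 693, 2024.

[16] R. Sinn. Algebraic boundaries of convex semi-algebraic sets. arXiv:1405.7822.
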